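\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,xcolor,empheq}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\rec}{\operatorname{rec}}
\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\renewcommand{\theenumii}{(\alph{enumii})}
\renewcommand{\labelenumii}{\textup{\theenumii}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textsc{On a result of Bauschke, Douglas and Moursi concerning
the cosmic convergence of alternating projections}}
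\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In 2015, Bauschke, Douglas and Moursi described the directions in which
the iterates of a fixed-point free composition of two projectors can
escape to infinity. We give a short proof of their entire theorem,
including the part that they quote from the literature. The only tool
from convex analysis is the inequality that characterizes a projection.
An example shows that the planar case of the theorem does not extend to
dimension three.
\end{abstract}

\section{Introduction}

Throughout, we work in a Euclidean space $X$, whose inner product and norm
are denoted by $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. We fix two nonempty
closed convex sets $A,B\subseteq X$, with projectors $P_A$ and $P_B$, and we
put\footnote{For a nonempty closed convex set $C$, the recession cone is
$\rec C:=\menge{r\in X}{r+C\subseteq C}=\bigcap_{c\in C}(C-c)$. It is closed,
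convex, stable under addition, and contains $0$; so it is indeed a cone. The
dual cone of a set $S$ is the closed convex cone
$S^\oplus:=\menge{y\in X}{(\forall s\in S)\ \scal{y}{s}\geq 0}$.}
\begin{empheq}[box=\mybluebox]{equation}
T:=P_BP_A,\qquad g:=P_{\overline{B-A}}(0),\qquad R:=(\rec A)\cap(\rec B).
\end{empheq}
A starting point $b_0:=x\in X$ generates the \emph{alternating projections}
\begin{empheq}[box=\mybluebox]{equation}
(\forall\nnn)\qquad a_{n+1}:=P_Ab_n,\qquad b_{n+1}:=P_Ba_{n+1}=Tb_n.
\end{empheq}
If $\|b_n\|\to+\infty$, then $Q_n(x):=b_n/\|b_n\|$ makes sense for large $n$,
and convergence of these unit vectors is called \emph{cosmic convergence}.

Bauschke, Douglas and Moursi \cite[Theorem~2.5]{BDM} located the cluster
points of $(Q_n(x))_\nnn$ when $\Fix T=\varnothing$, and they deduced cosmic
convergence in three cases, one of which is $\dim X=2$. Their result is
Theorem~\ref{t:main} below. (Their conjecture that all fixed-point free
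nonexpansive mappings converge cosmically was refuted by Ryu \cite{Ryu}; see
also \cite{GK}.)

The proof in \cite{BDM} draws on a good deal of theory. The asymptotics of
$(a_n)$ and $(b_n)$ are quoted from Bauschke and Borwein
\cite[Theorem~4.8]{BB94}, where they emerge from an analysis of Dykstra's
algorithm. The more direct proof of $b_n-a_n\to g$ by Kopeck\'a and Reich
\cite{KR} relies on strongly nonexpansive mappings and on the asymptotic
regularity theorem of \cite{B03}. For the other assertions, \cite{BDM} uses
Zarantonello's description of the closed range of $\operatorname{Id}-P_C$
\cite{Zara}, the formula for the dual of an intersection of cones, the
bipolar theorem and, in the plane, a lemma on the functionals that separate
$A$ from $B$.

\emph{Our purpose is to prove the full theorem with none of these results.}
Besides the Bolzano--Weierstrass theorem, we need only the following.

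\begin{fact}[\textbf{projection theorem; see, e.g., \cite{BC}}]
\label{f:proj}
Let $C\subseteq X$ be nonempty, closed and convex. Then $P_C$ is continuous,
and all $y\in X$ and $c\in C$ satisfy
\begin{equation}
\label{e:obtuse}
\scal{y-P_Cy}{c-P_Cy}\leq 0
\end{equation}
or, equivalently,
\begin{equation}
\label{e:pyth}
\|P_Cy-y\|^2+\|P_Cy-c\|^2\leq\|y-c\|^2.
\end{equation}
\end{fact}

\section{Results}

\subsection{An estimate for the gaps}

We compare the iterates with an arbitrary pair in $A\times B$, so it will not
matter whether the distance between the sets is attained. The estimate itself
is known. Its proof is the Euclidean case of the five-point argument of
Csisz\'ar and Tusn\'ady \cite{CT} (see also \cite[Section~2.1]{LA}), and it is
closely related to the rate for the projected gradient method in \cite{BT}.

\begin{lemma}
\label{l:gap}
Let $a\in A$, $b\in B$ and $n\geq 1$. Then
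\begin{equation}
\label{e:gap}
\|b_n-a_{n+1}\|^2\leq\|b_n-a_n\|^2\leq\|b-a\|^2+\tfrac1n\|x-b\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Projections are nearest points, so
\begin{equation}
\label{e:mono}
(\forall k\geq1)\qquad
\|b_{k+1}-a_{k+1}\|\leq\|b_k-a_{k+1}\|\leq\|b_k-a_k\|.
\end{equation}
This gives the first inequality. Now let $k\geq0$, and set $u:=b_k-a_{k+1}$,
$v:=a-a_{k+1}$ and $w:=b-a_{k+1}$. By \eqref{e:obtuse}, $\scal{u}{v}\leq0$;
hence
\begin{equation}
\label{e:four}
\|u-w\|^2+\|v-w\|^2-\|w\|^2=\|u+v-w\|^2-2\scal{u}{v}\geq0.
\end{equation}
Using first \eqref{e:pyth}, with $C=B$ and $y=a_{k+1}$, and then
\eqref{e:four}, we get
\begin{equation}
\|b_{k+1}-a_{k+1}\|^2+\|b_{k+1}-b\|^2\leq\|w\|^2\leq\|b_k-b\|^2+\|b-a\|^2.
\end{equation}
Sum over $0\leq k\leq n-1$. The distances to $b$ telescope, and
\eqref{e:mono} yields $n\|b_n-a_n\|^2\leq\|x-b\|^2+n\|b-a\|^2$.
\end{proof}

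\subsection{The main result}

\begin{theorem}[\textbf{Bauschke--Douglas--Moursi}]
\label{t:main}
If $T$ has no fixed point, then we have:
\begin{enumerate}
\item
\label{t:i}
$b_n-a_n\to g$ and $a_{n+1}-b_n\to-g$, while $\|a_n\|\to+\infty$ and
$\|b_n\|\to+\infty$.
\item
\label{t:ii}
The closed convex cone $R\cap R^\oplus$ contains every cluster point of
$(Q_n(x))_\nnn$, and it is strictly larger than $\{0\}$.
\item
\label{t:iii}
$R$ is not a linear subspace, and neither is $R^\oplus$.
\item
\label{t:iv}
\emph{\textbf{(cosmic convergence)}}
Each of the following conditions forces $(Q_n(x))_\nnn$ to converge:
\begin{enumerate}
\item\label{t:iva} $R\cap R^\oplus$ is a ray.
\item\label{t:ivb} $R$ is a ray.
\item\label{t:ivc} $\dim X=2$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:i}:
Let $d_n\in B-A$ stand for either $b_n-a_n$ or $b_n-a_{n+1}$. Letting
$n\to\infty$ in \eqref{e:gap} and then taking the infimum over $a$ and $b$,
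we find $\limsup\|d_n\|\leq\|g\|$. But \eqref{e:pyth}, with
$C=\overline{B-A}$ and $y=0$, says that $\|d_n-g\|^2\leq\|d_n\|^2-\|g\|^2$.
Thus $d_n\to g$, and consequently
\begin{equation}
\label{e:reg}
Tb_n-b_n=(b_{n+1}-a_{n+1})-(b_n-a_{n+1})\to g-g=0.
\end{equation}
As $T$ is continuous, a cluster point of $(b_n)_\nnn$ would be a fixed point.
So there is no bounded subsequence, i.e., $\|b_n\|\to+\infty$. Since
$b_n-a_n\to g$, also $\|a_n\|\to+\infty$.

\ref{t:ii}:
The unit vectors $Q_n(x)$ have a cluster point. Let $q$ be any one, and set
$\lambda_n:=1/\|b_n\|\to0$. Along a subsequence, $\lambda_nb_n\to q$ and
therefore, by \ref{t:i}, $\lambda_na_n\to q$. For $a\in A$ and $b\in B$, we
take limits of convex combinations along this subsequence:
\begin{equation}
\begin{aligned}
a+q&=\lim\big((1-\lambda_n)a+\lambda_na_n\big)\in A,\\
b+q&=\lim\big((1-\lambda_n)b+\lambda_nb_n\big)\in B.
\end{aligned}
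\end{equation}
Hence $q\in R$. Next, let $r\in R$. Testing \eqref{e:obtuse} with
$a_{n+1}+r\in A$ and with $b_{n+1}+r\in B$ gives
\begin{equation}
\label{e:incr}
\scal{b_n}{r}\leq\scal{a_{n+1}}{r}\leq\scal{b_{n+1}}{r}.
\end{equation}
So $\scal{\lambda_nb_n}{r}\geq\lambda_n\scal{x}{r}\to0$, and
$\scal{q}{r}\geq0$. The unit vector $q$ thus lies in $R\cap R^\oplus$.

\ref{t:iii}:
Both cones contain $q$. Because $\scal{q}{-q}<0$, neither can contain $-q$.

\ref{t:iv}:
If $(Q_n(x))_\nnn$ diverges, then it has two cluster points $p\neq q$. By
\ref{t:ii}, these unit vectors lie in $R\cap R^\oplus$. In particular,
$\scal{p}{q}\geq0$; so $p\neq\pm q$, and $p,q$ are linearly independent. This
excludes \ref{t:iva} and \ref{t:ivb}. Under \ref{t:ivc}, $p$ and $q$ form a
basis of $X$. Pick $a\in A$ and $b\in B$, expand $b-a$ in this basis, and
sort the terms by sign to obtain $b-a=r-s$ with $r,s\in R$. Then
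\begin{equation}
a+r=b+s\in A\cap B\subseteq\Fix T,
\end{equation}
contrary to the hypothesis.
\end{proof}

Some of these steps have precedents. The passage from norms to vectors in
\ref{t:i} is standard; compare \cite[Corollary~1.5]{KR}. We obtain $q\in R$
as in \cite{BDM}, with the textbook fact cited there written out. The
inequalities \eqref{e:incr} amount to the easy inclusion in Zarantonello's
theorem, which turns out to be all that is needed. For linear functionals
that increase along the orbits of more general mappings, see
\cite[Section~5]{Ryu}.

\subsection{The three-dimensional case}

The proof is now complete. As a complement, we show that the dimension in
Theorem~\ref{t:main}\ref{t:ivc} cannot be raised. The idea of trapping the
orbit on a ridge whose direction oscillates is due to Ryu
\cite[Section~3]{Ryu}, who used it for a proximity operator on $\RR^2$; we
adapt it to two projectors.

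\begin{example}
\label{ex:3}
Let $X=\RR^3$. For $\zeta>0$, put $f(\zeta):=1/\zeta$ and
$h(\zeta):=(2+\sin\ln\zeta)/\zeta$, and let
\begin{equation}
A:=\RR^2\times\{0\},\qquad
B:=\menge{(\xi,\eta,\zeta)}{\zeta>0,\ \xi\geq f(\zeta),\ \eta\geq h(\zeta)}.
\end{equation}
Then $\Fix T=\varnothing$, and $(Q_n(x))_\nnn$ diverges for $x=(1,2,1)$.
\end{example}
\begin{proof}
Like $f$, the function $h$ is decreasing and convex, because
$\zeta^2h'(\zeta)=\cos\ln\zeta-\sin\ln\zeta-2<0$ and
$\zeta^3h''(\zeta)=4+\sin\ln\zeta-3\cos\ln\zeta>0$. So $B$ is convex, and it
is closed since $\xi\zeta\geq1$ on $B$. Clearly $A\cap B=\varnothing$ and
$g=0$. If $z\in\Fix T$, then Lemma~\ref{l:gap} with starting point $z$ gives
$\|z-P_Az\|\leq\|g\|=0$, so that $z\in A\cap B$. Hence $\Fix T=\varnothing$.

We claim that $T$ maps the curve $\gamma(\tau):=(f(\tau),h(\tau),\tau)$,
$\tau>0$, into itself. Set $y:=P_A\gamma(\tau)=(f(\tau),h(\tau),0)$ and
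$(\xi,\eta,\zeta):=P_By$. Then
$\zeta\leq\|P_By-y\|\leq\|\gamma(\tau)-y\|=\tau$; thus
$\xi\geq f(\zeta)\geq f(\tau)$ and $\eta\geq h(\zeta)\geq h(\tau)$. So
$\gamma(\zeta)\in B$ is at least as close to $y$ as $P_By$ is, which forces
$P_By=\gamma(\zeta)$.

Since $x=\gamma(1)$, we can write
$b_n=\gamma(1/\xi_n)=\xi_n\,(1,\,2-\sin\ln\xi_n,\,\xi_n^{-2})$ with
$\xi_n>0$. Theorem~\ref{t:main}\ref{t:i} gives
$1/\xi_n=\|b_n-a_{n+1}\|\to0$, and \eqref{e:reg} gives
$\xi_{n+1}-\xi_n\to0$. Therefore $\ln\xi_n\to+\infty$ with increments tending
to $0$, and $(1,t,0)/\sqrt{1+t^2}$ is a cluster point of $(Q_n(x))_\nnn$ for
every $t\in[1,3]$.
\end{proof}

\subsection{Conclusion}

The theorem of Bauschke, Douglas and Moursi comes from testing the projection
inequality in two ways. Testing it with a fixed pair of points gives a
telescoping sum, which controls the gaps. Testing it with a common recession
direction gives a monotone linear functional, which controls the direction of
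escape. The planar case is then linear algebra: if the common recession
directions span the space, the two sets meet. By Example~\ref{ex:3}, cosmic
convergence in dimension three requires a further hypothesis on the sets.

\end{document}
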